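\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\md}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
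\newcommand{\VI}{\mathrm{VI}}

\begin{document}

\title{Stochastic Representations of Bilateral HJBI Variational Inequalities
under Discounting or Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider stationary HJBI variational inequalities with two bounded continuous
obstacles, and the associated zero-sum game of control and stopping with a
recursive payoff. The state coefficients are bounded and Lipschitz, and the
generator is Lipschitz and nonincreasing in the payoff variable. Huang and Wei
identified the lower and upper values of this game with the unique bounded
viscosity solutions, assuming a positive discount rate, a dissipativity condition
and a smallness condition. We remove the last two conditions, and we require a
uniformly positive discount rate only at the states where the diffusion matrix
can degenerate. Undiscounted games with nondegenerate noise are thus included.
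In this setting the variational inequalities may have infinitely many solutions,
and the payoff of an endless play may oscillate. We introduce two transversality
conditions and prove that the values for the limsup and liminf payoffs are the
largest and the smallest viscosity solutions satisfying them. When the payoff
converges, there is exactly one such solution. Both players have nearly optimal
strategies which observe the state only at deterministic dates. Examples show
that the value need not be the vanishing discount limit, and that with neither
discount nor noise it is not determined by the variational inequality.
\end{abstract}

\section{Introduction}

Fleming and Souganidis \cite{FS} proved that the lower and upper values of a
zero-sum stochastic differential game (SDG), defined through Elliott--Kalton
strategies \cite{EK}, are viscosity solutions \cite{CIL} of second-order Isaacs
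equations. Buckdahn and Li \cite{BL08} extended this result to payoffs generated
by the backward stochastic differential equations (BSDEs) of Pardoux and Peng
\cite{PP}. Recursive games on an infinite horizon, without stopping, are studied
in \cite{BLZ,HW0,LWW}.

If the players may also end the game, the Isaacs equation acquires two obstacles;
see \cite{BL09} for a finite horizon and \cite{GR} for the stationary case. The
stationary lower and upper problems are
\begin{equation}\label{VI}
\min\Big\{\max\big\{-H^\pm(x,W,DW,D^2W),\,W-\psi_1\big\},\,W-\psi_2\Big\}=0,
\qquad x\in\R^n .
\end{equation}
Here $\psi_2\le\psi_1$, $H^-=\max_{u\in U}\min_{v\in V}\cH$,
$H^+=\min_{v\in V}\max_{u\in U}\cH$, and
\[
\cH(x,y,p,A,u,v)=\tfrac12\tr\big(\sigma\sigma^\top(x,u,v)A\big)+b(x,u,v)\cdot p
+g\big(x,y,p\sigma(x,u,v),u,v\big).
\]
The work closest to ours is that of Huang and Wei \cite{HW}, who take
\begin{equation}\label{HWg}
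g(x,y,z,u,v)=f(x,\lambda y,z,u,v)-\lambda y,\qquad\lambda>0,
\end{equation}
with $f$ nonincreasing in its second argument. They formulate a mixed
control--stopping SDG with nonanticipative stopping strategies, and prove in
\cite[Theorem 4.1]{HW} that its values are the unique bounded viscosity solutions
of \eqref{VI}. Besides $\lambda>0$, they assume Lipschitz obstacles, a
dissipativity condition (C3) linking $b$, $\sigma$ and $\lambda$, and a smallness
condition (C5) on the Lipschitz constant of $f$ in $y$.

Our aim is to extend this theorem to games in which the discount may be absent.
We keep bounded Lipschitz state coefficients and a Lipschitz generator which is
nonincreasing in $y$. We drop (C3) and (C5), allow bounded continuous obstacles,
and ask for a uniform discount only at states where $\sigma\sigma^\top$ can be
singular. Two difficulties appear. First, \eqref{VI} has no comparison principle,
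so knowing that the value solves it does not identify the value. Second, plays
which never end now contribute to the payoff. We evaluate them by the upper or
lower limit of the payoffs of truncated plays, where truncation at time $t$ pays
a prescribed amount $h(X_t)$. The classical convention corresponds to $h=0$.

We call a solution $W$ of \eqref{VI} \emph{transversal} if
\begin{center}
every supersolution above $W\wedge h$ is above $W$, and every subsolution below
$W\vee h$ is below $W$.
\end{center}
Our main result, Theorem \ref{main}, states that, under the above assumptions,
the values for the limsup and liminf payoffs are continuous and are the largest
and the smallest transversal solutions. In the discounted case this gives
\cite[Theorem 4.1]{HW} without (C3) and (C5). For the classical undiscounted
payoff, with nondegenerate noise and a running reward of one sign, it shows that
exactly one solution of \eqref{VI} is transversal and that this solution is the
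value. This cannot be deduced by letting $\lambda\to0$, because the discounted
values need not converge to the undiscounted one (Example \ref{ex2}). If both
discount and noise are absent, two games with the same variational inequality can
have different values (Example \ref{ex3}).

Undiscounted games with stopping have been solved for a one-dimensional diffusion
with one controller and one stopper \cite{KSu}, and for Markov processes without
controls \cite{EP}. In Krylov's theory of nondegenerate games in domains
\cite{Kr}, a global barrier plays the role of the discount. We know of no earlier
result which selects the value among the solutions of \eqref{VI} for
multidimensional controlled diffusions when uniqueness fails through lack of
discounting.

In discrete time the selection problem goes back to Everett \cite{Ev}. Maitra and
Sudderth \cite{MS92,MS93} solved games with limsup payoff by a transfinite
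iteration of auxiliary games which one player may leave. Our transversality
conditions are a differential form of their fixed point equation, and our proof
follows their general plan. Alternating between two types of strategies is also
classical in recursive games; see \cite{SV,LV}. In place of transfinite induction
we take the infimum of the functions that the minimizer can secure, as in the
stochastic Perron method \cite{Si}. The work specific to the present setting is to
define limsup payoffs for BSDEs, to keep the construction within a compact class
of continuous solutions, and to turn viscosity supersolutions into strategies
which can be concatenated infinitely often. For the last point we prove an
optimality principle of the type introduced for SDGs by \'Swi\k{e}ch \cite{Sw}.
We derive it from a monotone scheme built on test functions, in the spirit of
\cite{BS,KSe}.

Section 2 contains the assumptions and some estimates for backward semigroups.
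Section 3 proves comparison and compactness results for the variational
inequalities. In Section 4 we formulate the game, prove the representation
theorem, and give its corollaries and the examples. Section 5 concludes.

\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\PP)$, with augmented natural filtration $(\cF_t)_{t\ge0}$. We write
$\cS$ for the set of $[0,\infty]$-valued stopping times, $\cS_b$ for the bounded
ones, and $\E_\nu=\E[\,\cdot\mid\cF_\nu]$. The space of bounded continuous
functions on $\R^n$ is $C_b$, with supremum norm $\|\cdot\|$, and $C^3_b$ consists
of the $C^3$ functions whose derivatives of order $0$ to $3$ are bounded. We put
$\jb x=(1+|x|^2)^{1/2}$. Two elementary facts will be used repeatedly.
\begin{itemize}
\item If $w_k\to w$ locally uniformly and boundedly, then for each $\delta>0$ we
have $|w_k-w|\le\delta\jb\cdot$ for all large $k$.
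\item By Lindel\"of's theorem, the infimum of a family of continuous functions on
$\R^n$ is the infimum of a countable subfamily.
\end{itemize}

\subsection{Assumptions and preliminary definitions}

The control sets $U$ and $V$ are nonempty compact subsets of Euclidean spaces. We
impose the following conditions.
\begin{itemize}
\item[\bf(H1)] $b:\R^n\times U\times V\to\R^n$ and
$\sigma:\R^n\times U\times V\to\R^{n\times d}$ are bounded and continuous, and
Lipschitz in $x$ uniformly in $(u,v)$.
\item[\bf(H2)] $g:\R^n\times\R\times\R^d\times U\times V\to\R$ is continuous and
nonincreasing in $y$. For some constant $L$ we have $|g(x,0,0,u,v)|\le L$ and
\[
|g(x,y,z,u,v)-g(x',y',z',u,v)|\le L\big((1+|y|)|x-x'|+|y-y'|+|z-z'|\big).
\]
\item[\bf(H3)] $\psi_1,\psi_2,h\in C_b$ and $\psi_2\le\psi_1$.
\item[\bf(H4)] Let $O$ be the open set of those $x$ for which
$\sigma\sigma^\top(x,u,v)$ is positive definite for all $(u,v)$. There is
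$\lambda_0>0$ such that $y\mapsto g(x,y,z,u,v)+\lambda_0y$ is nonincreasing for
all $x\notin O$ and all $(z,u,v)$.
\end{itemize}
Conditions (H1)--(H3) are in force throughout, and we put
$K=\|\psi_1\|\vee\|\psi_2\|$. Condition (H4) holds for the generator \eqref{HWg},
whatever $\sigma$ is. It also holds without any discount if $O=\R^n$. The
ellipticity need not be uniform in $x$.

From now on $H$ stands for either $H^-$ or $H^+$. For an upper semicontinuous $w$,
we write ``$H[w]\ge a$ on $G$'' if $H(x,w(x),D\varphi(x),D^2\varphi(x))\ge a(x)$
whenever $\varphi$ is smooth and $w-\varphi$ has a local maximum at $x\in G$. For a
lower semicontinuous $w$, ``$H[w]\le a$ on $G$'' is defined with local minima.

\begin{definition}
Let $\phi_2\le\phi_1$ belong to $C_b$. A continuous function $w$ with
$\phi_2\le w\le\phi_1$ is a \emph{subsolution} of $\VI(\phi_2,\phi_1)$ if
$H[w]\ge0$ on $\{w>\phi_2\}$, a \emph{supersolution} if $H[w]\le0$ on
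$\{w<\phi_1\}$, and a \emph{solution} if it is both. When the obstacles are not
named, they are $\psi_2$ and $\psi_1$.
\end{definition}

The solutions of $\VI(\psi_2,\psi_1)$ are exactly the continuous viscosity
solutions of \eqref{VI}. The maximum of two subsolutions is a subsolution, and the
minimum of two supersolutions is a supersolution.

Let $\mathcal U$ and $\mathcal V$ be the sets of progressively measurable
processes with values in $U$ and $V$. The strategies are those of \cite{HW}.

\begin{definition}
Maps $\beta:\mathcal U\to\mathcal V$ and $\boldsymbol\tau:\mathcal U\to\cS$ are
\emph{nonanticipative} if, for each $S\in\cS$ and all $u,u'$ which agree
$\md t\otimes\md\PP$-a.e.\ on $[0,S]$, we have $\beta(u)=\beta(u')$ a.e.\ on
$[0,S]$ and $\boldsymbol\tau[u]\wedge S=\boldsymbol\tau[u']\wedge S$ a.s.
Nonanticipative maps $\alpha:\mathcal V\to\mathcal U$ and
$\boldsymbol\theta:\mathcal V\to\cS$ are defined in the same way.
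\end{definition}

\subsection{Backward semigroups with bounded terminal times}

For $x\in\R^n$ and $(u,v)\in\mathcal U\times\mathcal V$, the state solves
\[
\md X_t=b(X_t,u_t,v_t)\,\md t+\sigma(X_t,u_t,v_t)\,\md B_t,\qquad X_0=x .
\]
For $\nu\le\nu'$ in $\cS_b$ and $\eta\in L^2(\cF_{\nu'})$, put
$\cE_{\nu,\nu'}[\eta]=Y_\nu$, where $(Y,Z)$ is the square integrable solution of
\begin{equation}\label{BSDE}
\md Y_t=-g(X_t,Y_t,Z_t,u_t,v_t)\,\md t+Z_t\,\md B_t
\end{equation}
on $[0,\nu']$ with $Y_{\nu'}=\eta$. We recall the standard properties of these
operators \cite{PP,EPQ}. They are monotone and satisfy
$\cE_{\nu,\nu'}\cE_{\nu',\nu''}=\cE_{\nu,\nu''}$. They are local: on an event of
$\cF_\nu$, the value $\cE_{\nu,\nu'}[\eta]$ depends only on the data on that event.
If $\md\tilde Y_t=\tilde b_t\,\md t+\tilde Z_t\,\md B_t$ on $[\nu,\nu']$, with
square integrable data, then linearization gives
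\begin{equation}\label{lin}
\cE_{\nu,\nu'}[\eta]-\tilde Y_\nu=\E_\nu\Big[\Gamma_{\nu'}(\eta-\tilde Y_{\nu'})
+\int_\nu^{\nu'}\Gamma_r\big(\tilde b_r+g(X_r,\tilde Y_r,\tilde Z_r,u_r,v_r)\big)\md r\Big].
\end{equation}
Here $\Gamma_\nu=1$ and $\md\Gamma_t=\Gamma_t(a_t\,\md t+\vartheta_t\,\md B_t)$,
where $a$ and $\vartheta$ are difference quotients of $g$ in $y$ and $z$. Thus
$-L\le a\le0$ and $|\vartheta|\le L$.

For $\eta\in L^2(\cF_T)$ with $T<\infty$, let $\hE_\nu[\eta]$ be the essential
supremum of $\E^{\mathbb Q}[\eta\mid\cF_\nu]$ over the Girsanov transforms
$\mathbb Q$ of $\PP$ on $\cF_T$ with kernel bounded by $L$. This is the backward
semigroup with generator $L|z|$. It is sublinear and has the tower property.

For a Borel map $\gamma:U\to V$ and $\varphi\in C^3_b$, set
\[
H_\gamma[\varphi](x)=\sup_{u\in U}\cH\big(x,\varphi(x),D\varphi(x),D^2\varphi(x),u,\gamma(u)\big).
\]

\begin{lemma}\label{est}
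There is a constant $C_0\ge1$ such that the following hold for all $x,u,v$.
\begin{itemize}
\item[\rm(i)] $\cE_{\nu,\nu'}[\eta']\le\cE_{\nu,\nu'}[\eta]+\hE_\nu[(\eta'-\eta)^+]$.
Consequently, if $\nu_0\le\dots\le\nu_N$, $e_k\ge0$ and
$\pm\big(\cE_{\nu_k,\nu_{k+1}}[\eta_{k+1}]-\eta_k\big)\le e_k$ for all $k<N$, with a
fixed sign, then
$\pm\big(\cE_{\nu_0,\nu_N}[\eta_N]-\eta_0\big)\le\sum_k\hE_{\nu_0}[e_k]$.
\item[\rm(ii)] $\hE_s\big[\sup_{s\le r\le s+T}\jb{X_r}\big]\le C_0(1+T)\jb{X_s}$.
\item[\rm(iii)] Given $\varphi\in C_b$ and $T,\e>0$, for all small $\Delta$,
uniformly in $s,x,u,v$,
\[
\hE_s\big[\sup\{|\varphi(X_r)-\varphi(X_{r'})|:\ r,r'\in[s,s+T],\ |r-r'|\le\Delta\}\big]
\le\e\jb{X_s}.
\]
\item[\rm(iv)] Let $\varphi\in C_b^3$ and $\Delta\le1$. On any event of $\cF_t$ on
which $v_r=\gamma(u_r)$ for $t\le r<t+\Delta$,
\[
\cE_{t,t+\Delta}[\varphi(X_{t+\Delta})]\le\varphi(X_t)+\Delta H_\gamma[\varphi](X_t)
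+C_0(1+\|\varphi\|_{C^3})\Delta^{3/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first claim of (i) is \eqref{lin} with $\tilde Y=\cE_{\cdot,\nu'}[\eta]$, since
$a\le0$. The second follows by induction from the semigroup property.

Under each $\mathbb Q$ the drift and diffusion coefficients of $X$ are bounded by a
fixed constant. The Burkholder--Davis--Gundy inequality then gives (ii). Applied on
consecutive intervals of length $\Delta$, it also bounds the conditional fourth
moment of the $\Delta$-modulus of continuity of $X$ on $[s,s+T]$ by $C(1+T)\Delta$.
This proves (iii) for Lipschitz $\varphi$. A general $\varphi\in C_b$ differs from a
Lipschitz function by at most $\e'\jb\cdot$, with $\e'$ arbitrarily small, and (ii)
controls the difference.

For (iv), apply \eqref{lin} to $\tilde Y=\varphi(X)$. By It\^o's formula the
integrand is at most $\Gamma_rH_\gamma[\varphi](X_r)$. The function
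$H_\gamma[\varphi]$ is bounded and Lipschitz, with constants
$C(1+\|\varphi\|_{C^3})$. It remains to note that $|\E_t\Gamma_r-1|\le L\Delta$ and
$\E_t[\Gamma_r|X_r-X_t|]\le C\Delta^{1/2}$.
\end{proof}

\section{Comparison and Compactness for the Variational Inequalities}

This section collects the analytic tools; the methods are those of \cite{CIL,IL}.
Fix $\phi_2\le\phi_1$ in $C_b$. We use \cite[Theorem 3.2]{CIL} in the following
form. Let $w_1$ be upper and $w_2$ lower semicontinuous, and let
$w_1(x)-w_2(x')-\chi(x-x')$ have a local maximum at $(x,x')$. Suppose that $\chi$ is
smooth near $x-x'$, with gradient $p$ and Hessian $Z$ there. Then for each
$\iota>0$ there are $(p,A)\in\bar J^{2,+}w_1(x)$ and
$(p,A')\in\bar J^{2,-}w_2(x')$ with
\begin{equation}\label{sums}
Ae\cdot e-A'e'\cdot e'\le Z(e-e')\cdot(e-e')+\iota(|e|^2+|e'|^2),\qquad e,e'\in\R^n .
\end{equation}

\begin{lemma}\label{comp}
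Let $w_1$ be upper and $w_2$ lower semicontinuous, both between $\phi_2$ and
$\phi_1$. Suppose that, for constants $\kappa\ge0$ and $a_1\ge a_2$,
\[
H[w_1]\ge a_1+\kappa w_1\ \text{ on }\{w_1>\phi_2\},\qquad
H[w_2]\le a_2+\kappa w_2\ \text{ on }\{w_2<\phi_1\}.
\]
Then $w_1\le w_2$ in each of the following cases: {\rm(a)} $a_1>a_2$;
{\rm(b)} $\kappa>0$; {\rm(c)} {\rm(H4)} holds and $w_1\le w_2$ on $O$.
\end{lemma}

\begin{proof}
Suppose that $m=\sup(w_1-w_2)>0$. For small $\delta,\iota>0$, let $(x,x')$ maximize
\[
w_1(x)-\delta\jb x-w_2(x')-|x-x'|^2/(2\iota).
\]
As $\iota\to0$ along a subsequence, we have $|x-x'|^2/\iota\to0$, both points
converge to a maximum point $\hat x$ of $w_1-w_2-\delta\jb\cdot$, and
$w_1(x)\to w_1(\hat x)$, $w_2(x')\to w_2(\hat x)$. For small $\delta$ we have
$(w_1-w_2)(\hat x)\ge m/2$. Hence $w_1(x)>\phi_2(x)$ and $w_2(x')<\phi_1(x')$ for
small $\iota$, and both differential inequalities apply.

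We subtract them, using that a difference of two values of $H$ is at most the
supremum over $(u,v)$ of the corresponding differences of $\cH$. Apply
\eqref{sums} to the columns of $\sigma(x,u,v)$ and $\sigma(x',u,v)$, use (H1) and
(H2), and let $\iota\to0$. We obtain
\[
a_1-a_2+\kappa(w_1-w_2)(\hat x)\le C\delta+
\sup_{z,u,v}\big[g(\hat x,w_1(\hat x),z,u,v)-g(\hat x,w_2(\hat x),z,u,v)\big],
\]
with $C$ independent of $\delta$. The supremum is nonpositive. In case (c) we have
$\hat x\notin O$, so it is at most $-\lambda_0m/2$. In each case a small $\delta$
gives a contradiction.
\end{proof}

\begin{lemma}\label{exist}
For $\kappa>0$ and $a\in\R$ there is a continuous $w$ between $\phi_2$ and $\phi_1$
such that $H[w]\ge a+\kappa w$ on $\{w>\phi_2\}$ and $H[w]\le a+\kappa w$ on
$\{w<\phi_1\}$.
\end{lemma}

\begin{proof}
The operator $\min\{\max\{a+\kappa y-H,\,y-\phi_1\},\,y-\phi_2\}$ is continuous and
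proper. It has $\phi_2$ as a subsolution and $\phi_1$ as a supersolution. Perron's
method \cite[Section 4]{CIL} gives a function between them whose upper and lower
semicontinuous envelopes are a subsolution and a supersolution. These envelopes
coincide by Lemma \ref{comp}(b).
\end{proof}

The next lemma is the only way in which (H4) enters the proof of the main theorem.

\begin{lemma}\label{compact}
Assume {\rm(H4)}. Let $w_k$ be continuous functions between $\phi_2$ and $\phi_1$
with $H[w_k]\ge-\e_k$ on $\{w_k>\phi_2\}$ and $H[w_k]\le\e_k$ on $\{w_k<\phi_1\}$,
where $0\le\e_k\to0$. Then a subsequence converges locally uniformly to a solution
of $\VI(\phi_2,\phi_1)$.
\end{lemma}

\begin{proof}
\emph{Step 1. Equicontinuity on $O$.} We follow the method of Ishii and Lions
\cite{IL}. Assume $\e_k\le1$ and put $K_1=\|\phi_1\|\vee\|\phi_2\|$. Fix $x_0\in O$
and $\eta>0$. Choose $r\le1$ and $\mu>0$ such that, on $\bar B_r(x_0)$, both
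obstacles oscillate by at most $\eta$ and $\sigma\sigma^\top\ge2\mu I$. On this ball
$\sigma\sigma^\top=\mu I+\Sigma^2$, where
$\Sigma=(\sigma\sigma^\top-\mu I)^{1/2}$ is Lipschitz in $x$ uniformly in $(u,v)$.
We claim that, for some $N$ independent of $k$,
\begin{equation}\label{holder}
w_k(x)-w_k(x')\le\eta+N|x-x'|^{1/2}+2K_1r^{-2}\big(|x-x_0|^2+|x'-x_0|^2\big),
\qquad x,x'\in\bar B_r(x_0).
\end{equation}
Taking one of the two points equal to $x_0$ then gives equicontinuity at $x_0$.

If \eqref{holder} fails, the difference of its two sides has a positive maximum at
an interior pair $(x,x')$, and $\varrho=|x-x'|$ satisfies
$0<\varrho\le(2K_1/N)^2$. Since $w_k(x)-w_k(x')>\eta$, we have $w_k(x)>\phi_2(x)$
and $w_k(x')<\phi_1(x')$. Absorb the quadratic terms into the two copies of $w_k$,
and use \eqref{sums} with $\chi=N|\cdot|^{1/2}$ and $\iota=1$. With
$e_1=(x-x')/\varrho$,
\[
|p|=\tfrac N2\varrho^{-1/2},\qquad
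Z=\tfrac N2\varrho^{-3/2}\big(I-\tfrac32e_1\otimes e_1\big).
\]
Complete $e_1$ to an orthonormal basis. Testing \eqref{sums} with $(e_1,-e_1)$ and
with $(e_i,e_i)$ for $i\ge2$ gives $\tr(A-A')\le-N\varrho^{-3/2}+2n$. Testing it
with the columns of $\Sigma$ at $x$ and $x'$ gives, for each $(u,v)$,
\[
\tr\big(\Sigma^2(x,u,v)A\big)-\tr\big(\Sigma^2(x',u,v)A'\big)\le C(1+N\varrho^{1/2}).
\]
All other terms of $\cH$ are bounded by $C(1+|p|)$. Subtracting the two viscosity
inequalities, we get
\[
-2\le-\tfrac\mu2N\varrho^{-3/2}+C(1+N\varrho^{-1/2}),
\]
with $C$ independent of $k$ and $N$. Since $\varrho\le(2K_1/N)^2$, this is false
for large $N$.

\emph{Step 2. Convergence.} By the Arzel\`a--Ascoli theorem, a subsequence
converges locally uniformly in $O$. Let $w^*\ge w_*$ be its half-relaxed limits on
$\R^n$. By the stability of viscosity inequalities \cite[Section 6]{CIL},
$H[w^*]\ge0$ on $\{w^*>\phi_2\}$ and $H[w_*]\le0$ on $\{w_*<\phi_1\}$. The two
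limits agree on $O$, hence everywhere by Lemma \ref{comp}(c). The subsequence
therefore converges locally uniformly on $\R^n$, and its limit is a solution.
\end{proof}

\section{A Representation via a Mixed Control--Stopping SDG without Uniform Discounting}

A \emph{play} consists of an initial state $x$, controls $u,v$ and stopping times
$\theta,\tau\in\cS$. Player 1 chooses $(u,\theta)$ and maximizes, and Player 2
chooses $(v,\tau)$ and minimizes. The play ends at $\zeta=\theta\wedge\tau$. On
$\{\zeta<\infty\}$ the terminal payoff is
\[
\xi=\psi_1(X_\tau)\one_{\{\tau<\theta\}}+\psi_2(X_\theta)\one_{\{\theta<\tau\}}
+\psi_0(X_\zeta)\one_{\{\theta=\tau\}},
\]
where $\psi_0$ is one of the two obstacles, fixed in advance. In \cite{HW},
$\psi_0=\psi_1$. For $\varphi\in C_b$ and $\nu\le\nu'$ in $\cS_b$, write
\[
\xi^\varphi_\nu=\varphi(X_\nu)\one_{\{\nu\le\zeta\}}+\xi\one_{\{\zeta<\nu\}},\qquad
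\cE^\zeta_{\nu,\nu'}=\cE_{\nu\wedge\zeta,\nu'\wedge\zeta}.
\]
The payoff of the play truncated at $\rho\in\cS_b$ is
$J_\rho=\cE^\zeta_{0,\rho}[\xi^h_\rho]$.

Without discount, the BSDE on $[0,\zeta]$ may have no bounded solution, or many.
To define the payoff of the whole play, we use the fact that the upper limit of a
sequence is the supremum, over its subsequences, of the infimum of their terms.

\begin{definition}
Let $\rho_1\le\rho_2\le\cdots$ belong to $\cS_b$, with $\rho_k\ge k$. The
\emph{schedule} generated by this sequence is the set $\cR$ of all $\rho\in\cS_b$
such that $\rho(\omega)\in\{\rho_k(\omega):k\ge1\}$ a.s. The \emph{limsup} and
\emph{liminf payoffs} of a play are the extended real numbers
\[
J_{\sup}=\sup_{\cR}\,\inf_{\rho\in\cR}J_\rho,\qquad
J_{\inf}=\inf_{\cR}\,\sup_{\rho\in\cR}J_\rho ,
\]
where $\cR$ ranges over all schedules.
\end{definition}

These payoffs agree with the usual ones in the standard situations. Part (iii)
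below is a version of Sudderth's Fatou equation \cite{Su}.

\begin{proposition}\label{payoff}
{\rm(i)} Suppose that $g+\lambda y$ is nonincreasing in $y$ for a constant
$\lambda>0$. Let $Y$ be the bounded solution of \eqref{BSDE} on $[0,\zeta]$ with
$Y_\zeta=\xi$ on $\{\zeta<\infty\}$; see \cite{Ro,HW}. Then
$J_{\sup}=J_{\inf}=Y_0$ for every $h$.

Next let $g=f(x,u,v)-\lambda(x,u,v)y$ with $\lambda\ge0$, and put
\[
\Lambda_t=e^{-\int_0^t\lambda(X_r,u_r,v_r)\md r},\qquad
P_t=\int_0^{t\wedge\zeta}\Lambda_rf(X_r,u_r,v_r)\,\md r+\Lambda_{t\wedge\zeta}\,\xi^h_t .
\]

{\rm(ii)} If $h=0$, and $f\ge-C\lambda$ or $f\le C\lambda$ for a constant $C$, then
\begin{equation}\label{classical}
J_{\sup}=J_{\inf}=\E\Big[\int_0^\zeta\Lambda_rf(X_r,u_r,v_r)\,\md r
+\Lambda_\zeta\,\xi\one_{\{\zeta<\infty\}}\Big].
\end{equation}

{\rm(iii)} If $|f|\le C\lambda$, then
$J_{\sup}=\E[\limsup_{t\to\infty}P_t]$ and $J_{\inf}=\E[\liminf_{t\to\infty}P_t]$.
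\end{proposition}

\begin{proof}
Suppose that $\inf_{\rho\ge T}J_\rho$ and $\sup_{\rho\ge T}J_\rho$ have the same
limit $J$ as $T\to\infty$. Then $J_{\sup}=J_{\inf}=J$, because every schedule
contains an element $\rho\ge T$, and some schedule contains only such elements.
In (i), formula \eqref{lin} holds with $a\le-\lambda$ and gives
$|J_\rho-Y_0|\le Ce^{-\lambda T}$ for $\rho\ge T$. In (ii) and (iii) we have
$J_\rho=\E P_\rho$. In (ii), since $\int_0^\infty\Lambda_r\lambda\,\md r\le1$, the
process $P$ is the sum of a monotone process and a bounded convergent one. Monotone
and dominated convergence give \eqref{classical}.

In (iii), $P$ is bounded and left-continuous. Put $P^*=\limsup_tP_t$. Fatou's lemma
along $(\rho_k)$ gives $J_{\sup}\le\E P^*$. Conversely, fix $\e>0$. The continuous
martingale $N_t=\E_tP^*$ converges to $P^*$. So almost surely $P_t>N_t-\e$ at
arbitrarily large rational times. Choose integers $1=T_0<T_1<\cdots$ and finite
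sets $I_k\subset(T_{k-1},T_k]$ such that, with probability at least $1-\e2^{-k}$,
this inequality holds at some time in $I_k$. Let $\rho_k$ be the first such time,
or $T_k$ if there is none. For every $\rho$ in the resulting schedule,
\[
\E P_\rho\ge\E N_\rho-\e-2\e\|P\|_\infty=\E P^*-\e-2\e\|P\|_\infty .
\]
Hence $J_{\sup}=\E P^*$. The same argument applied to $-P$ treats $J_{\inf}$.
\end{proof}

For $\bullet\in\{\sup,\inf\}$, define the lower and upper values as in \cite{HW}:
\begin{align*}
W^-_\bullet(x)&=\inf_{\beta,\boldsymbol\tau}\ \sup_{u\in\mathcal U,\,\theta\in\cS}
J_\bullet\big(x;u,\theta;\beta(u),\boldsymbol\tau[u]\big),\\
W^+_\bullet(x)&=\sup_{\alpha,\boldsymbol\theta}\ \inf_{v\in\mathcal V,\,\tau\in\cS}
J_\bullet\big(x;\alpha(v),\boldsymbol\theta[v];v,\tau\big).
\end{align*}
The outer extrema run over nonanticipative maps.

\begin{definition}
For a function $w$, consider the following conditions.
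\begin{itemize}
\item[\bf(T1)] Every supersolution $q$ with $q\ge w\wedge h$ satisfies $q\ge w$.
\item[\bf(T2)] Every subsolution $q$ with $q\le w\vee h$ satisfies $q\le w$.
\end{itemize}
A solution of \eqref{VI} satisfying both conditions is called \emph{transversal}.
\end{definition}

This notion involves only $H$, $\psi_1$, $\psi_2$ and $h$. We can now state the
main result.

\begin{theorem}\label{main}
Assume {\rm(H1)--(H4)}, and fix one of the two signs in \eqref{VI}.
\begin{itemize}
\item[\rm(i)] The values $W^\pm_{\sup}$ and $W^\pm_{\inf}$ belong to $C_b$. They
are, respectively, the largest and the smallest transversal solutions of
\eqref{VI}.
\item[\rm(ii)] More precisely, $W^\pm_{\sup}$ is the largest subsolution satisfying
{\rm(T1)}, and $W^\pm_{\inf}$ is the smallest supersolution satisfying {\rm(T2)}.
\item[\rm(iii)] For either payoff and every $\delta>0$, each player has a sampled
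feedback policy (Definition \ref{policy}) which guarantees the value up to
$\delta\jb x$ from every initial state $x$.
\end{itemize}
\end{theorem}

We treat the lower and upper games together and omit the sign. There is a symmetry:
exchange the players, and replace $g,\psi_1,\psi_2,\psi_0,h$ by
$-g(x,-y,-z,u,v)$, $-\psi_2$, $-\psi_1$, $-\psi_0$, $-h$. This preserves the
assumptions. Up to a change of sign, it exchanges the lower and upper games,
$J_{\sup}$ and $J_{\inf}$, subsolutions and supersolutions, and (T1) and (T2). It
is therefore enough to study $J_{\sup}$.

The proof has three parts. We first convert viscosity inequalities into policies.
We then show that among the solutions which Player 2 can secure there is a least
one, and that it satisfies (T1). Finally we show that Player 1 can guarantee every
subsolution satisfying (T1).

\subsection{Sampled feedback policies}

A \emph{mode} of Player 2 is a Borel map $\gamma:U\to V$ with finitely many values;
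in the upper game only constant maps are allowed. A mode of Player 1 is such a map
from $V$ to $U$; in the lower game only constant maps are allowed. By compactness
of $U$ and $V$ and continuity of $\cH$, in both games
\begin{equation}\label{modes}
H\big(x,\varphi(x),D\varphi(x),D^2\varphi(x)\big)=\inf_\gamma H_\gamma[\varphi](x),
\end{equation}
where $\gamma$ ranges over the modes of Player 2.

\begin{definition}\label{policy}
A \emph{(sampled feedback) policy} of Player 2 consists of deterministic dates
$0=t_0<t_1<\cdots\to\infty$ and Borel maps $\pi_j$ on $(\R^n)^{j+1}$. Each $\pi_j$
has countably many values, and each value is a mode or the symbol ``stop''.

When the policy is started at time $s$, its decision at $s+t_j$ is
$\gamma_j=\pi_j(X_{s+t_0},\dots,X_{s+t_j})$. Its \emph{signal time} $\vs\le\infty$
is the first $s+t_j$ at which the decision is ``stop''. The controls
\emph{follow} the policy if $v_r=\gamma_j(u_r)$ on $[s+t_j,s+t_{j+1})$ whenever
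$s+t_j<\vs$. The play follows the policy if, in addition, $\tau=\vs$. Policies of
Player 1 are defined symmetrically.
\end{definition}

Extra dates can be inserted in a policy by repeating the previous decision. Hence a
rule which switches between policies according to the sampled states is again a
policy, provided that only finitely many dates can occur in each bounded time
interval. This proviso holds in all the constructions below.

\begin{lemma}\label{convert}
Suppose that $J_{\sup}\le a$ for every play from $x$ which follows a given policy
of Player 2 from time $0$. Then $W_{\sup}(x)\le a$. The same holds for Player 1 with
both inequalities reversed.
\end{lemma}

\begin{proof}
Consider the lower game; in the upper game the two constructions are exchanged.

Given a policy of Player 2 and $u\in\mathcal U$, solve the state equation
successively between the dates, using a fixed constant control after the signal.
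This defines $\beta(u)\in\mathcal V$ and $\boldsymbol\tau[u]=\vs$. Let $u=u'$ on
$[0,S]$. By pathwise uniqueness and induction over the dates, the two states agree
on $[0,S]$, and so do the decisions at all dates $t_j\le S$. Thus $\beta$ and
$\boldsymbol\tau$ are nonanticipative, and the first claim follows.

A policy of Player 1 uses constant modes. Given $(\beta,\boldsymbol\tau)$, suppose
that $u$ has been constructed on $[0,t_j)$. Since $\beta$ is nonanticipative, the
state on $[0,t_j]$ under $(u,\beta(u))$ does not depend on how $u$ is extended. It
determines the decision at $t_j$, and so defines $u$ on $[t_j,t_{j+1})$. With the
resulting control $u$ and with $\theta=\vs$, the play
$(u,\theta;\beta(u),\boldsymbol\tau[u])$ follows the policy.
\end{proof}

\subsection{An optimality principle for viscosity supersolutions}

We begin with a single time step.

\begin{lemma}\label{step}
Let $q\le\phi$ belong to $C_b$, let $c\ge0$, and suppose that $H[q]\le-c$ on
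$\{q<\phi\}$. Fix $\e>0$. For every small $\Delta>0$ there are a Borel function $m$
with $q\le m\le\phi\wedge(q+\e\jb\cdot)$ and a Borel, countably valued choice of
modes $x\mapsto\gamma_x$ with the following property. On any event of $\cF_t$ on
which $m(X_t)<\phi(X_t)$ and $v_r=\gamma_{X_t}(u_r)$ for $t\le r<t+\Delta$,
\[
\cE_{t,t+\Delta}[m(X_{t+\Delta})]\le m(X_t)+(2\e-c)\Delta .
\]
\end{lemma}

\begin{proof}
For a bounded function $m$ and $\Delta\le1$, define
\[
S_\Delta m(x)=\inf\big\{\varphi(x)+\Delta H_\gamma[\varphi](x)
+C_0(1+\|\varphi\|_{C^3})\Delta^{3/2}\big\},
\]
the infimum being over all modes $\gamma$ and all $\varphi\in C^3_b$ with
$\varphi\ge m$. The operator $S_\Delta$ is monotone. Being an infimum of continuous
functions, $S_\Delta m$ is upper semicontinuous. The functions between $q$ and
$\phi$ form a complete lattice, so Tarski's fixed point theorem gives
\begin{equation}\label{fixed}
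m_\Delta=q\vee\Big(\phi\wedge\big(S_\Delta m_\Delta+(c-\e)\Delta\big)\Big)
\end{equation}
for some $m_\Delta$ in this lattice. By \eqref{fixed}, $m_\Delta$ is upper
semicontinuous.

Let $\bar m(x)=\limsup_{\Delta\to0,\,x'\to x}m_\Delta(x')$. We claim that
$H[\bar m]\ge\e-c$ on $\{\bar m>q\}$. Let $\bar m(x)>q(x)$. It suffices to consider
$\varphi\in C^3_b$ such that $\bar m-\varphi$ has a strict global maximum, equal to
$0$, at $x$, and $\varphi\ge\|\phi\|+1$ outside a compact set. There are
$\Delta_k\to0$ and global maximum points $x_k\to x$ of $m_{\Delta_k}-\varphi$, with
maximal values $a_k\to0$. For large $k$ we have $m_{\Delta_k}(x_k)>q(x_k)$. Since
$\varphi+a_k\ge m_{\Delta_k}$, equation \eqref{fixed} gives, for every mode
$\gamma$,
\[
\varphi(x_k)+a_k=m_{\Delta_k}(x_k)\le\varphi(x_k)+a_k
+\Delta_k\big(H_\gamma[\varphi+a_k](x_k)+c-\e\big)+O(\Delta_k^{3/2}).
\]
Thus $H_\gamma[\varphi](x)\ge\e-c$, and \eqref{modes} proves the claim.

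Lemma \ref{comp}(a), applied to $\bar m$ and $q$ with the obstacles $q$ and $\phi$,
gives $\bar m\le q$. As $m_\Delta\ge q$, it follows that $m_\Delta\to q$ locally
uniformly. So $m=m_\Delta$ satisfies the required bounds for small $\Delta$.

On $\{m<\phi\}$, equation \eqref{fixed} gives $S_\Delta m\le m+(\e-c)\Delta$. The
infimum defining $S_\Delta m$ may be taken over a sequence $(\varphi_i,\gamma_i)$
independent of $x$. For $x\in\{m<\phi\}$, let $\gamma_x=\gamma_i$, where $i$ is the
first index for which the expression under the infimum is less than
$m(x)+(2\e-c)\Delta$. Elsewhere use a fixed mode. This choice is Borel. Since
$m\le\varphi_i$, the desired inequality follows from Lemma \ref{est}(iv) on the
event where the index is $i$.
\end{proof}

\begin{proposition}\label{hold}
Let $q,\phi,\ell\in C_b$ and $c\ge0$. Suppose that $H[q]\le-c$ and $\ell\le q$ on
$\{q<\phi\}$. For every $\delta>0$, Player 2 has a policy with the following
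property. Let $s\ge0$, $F\in\cF_s$ and $T\in\mathbb N$. Suppose that on $F$ the
controls follow the policy, started at $s$, until $\vs\wedge(s+T)$. Then for every
stopping time $\rho$ with values in $[s,s+T]$, and $\nu=\rho\wedge\vs$,
\begin{equation}\label{hold2}
\cE_{s,\nu}\big[\ell(X_\rho)\one_{\{\rho<\vs\}}+\phi(X_\vs)\one_{\{\vs\le\rho\}}
+c(\nu-s)\big]\le q(X_s)+\delta\jb{X_s}\quad\text{a.s.\ on }F .
\end{equation}
\end{proposition}

\begin{proof}
Replacing $\phi$ by $\phi\vee q$, we may assume $q\le\phi$. All estimates below are
conditional on $\cF_s$, local, and uniform in $s$. We therefore write them for
$s=0$ and $F=\Omega$.

\emph{Step 1. The policy.} Choose $\e_k>0$ with
$\sum_{k\ge0}\e_k\big(4+C_0(1+k)\big)\le\delta$. For each $k$, choose $\Delta_k$,
the reciprocal of an integer, so small that the following hold.
\begin{itemize}
\item[(1)] Lemma \ref{step} applies with $\e_k$ and $\Delta_k$, and gives $m_k$ and
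$\gamma^k_x$.
\item[(2)] $\hE_0[\Theta_k]\le\e_k\jb{X_0}$, where $\Theta_k$ is the sum of the
$\Delta_k$-moduli of continuity of $q(X)$ and $\ell(X)$ on $[k,k+1]$. This is
possible by Lemma \ref{est}(iii).
\item[(3)] $\Delta_k|g(x,y,0,u,v)|\le\e_k$ whenever $|y|\le\|\ell\|+c(k+1)$.
\end{itemize}
The dates in $[k,k+1)$ are the numbers $k+i\Delta_k$. At such a date $t$, the policy
signals if $m_k(X_t)=\phi(X_t)$, and otherwise chooses the mode $\gamma^k_{X_t}$.
Put $M_t=m_k(X_t)+ct$.

\emph{Step 2. The estimate at the dates.} Let $t\in[k,k+1)$ be a date with $t<T$,
and let $t'$ be the next date. We have $m_{k+1}\le m_k+\e_{k+1}\jb\cdot$. By Lemmas
\ref{step} and \ref{est}(i), on $\{t<\vs\}$,
\[
\cE_{t,t'}[M_{t'}]\le M_t+2\e_k\Delta_k
+\one_{\{t'=k+1\}}\,\e_{k+1}\hE_t[\jb{X_{k+1}}].
\]
Let $\nu^+$ be the first date not earlier than $\nu$. It is a stopping time, and
$\nu^+\le\vs\wedge T$. Apply Lemma \ref{est}(i) along the dates stopped at $\nu^+$.
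With Lemma \ref{est}(ii) and $M_0\le q(X_0)+\e_0\jb{X_0}$, this gives
\begin{equation}\label{dates}
\cE_{0,\nu^+}[M_{\nu^+}]\le q(X_0)+\sum_{k\ge0}\e_k\big(2+C_0(1+k)\big)\jb{X_0}.
\end{equation}

\emph{Step 3. Times between the dates.} Let $\eta$ be the random variable in
brackets in \eqref{hold2}. On $\{\vs\le\rho\}$ we have $\nu^+=\nu$ and
$\eta=M_{\nu^+}$. On $\{\rho<\vs,\ k\le\rho<k+1\}$, let $t$ be the last date not
later than $\rho$. There is no signal at $t$. Hence $q(X_t)<\phi(X_t)$, and so
$\ell(X_t)\le q(X_t)$. It follows that
\[
\eta=\ell(X_\rho)+c\rho\le q(X_{\nu^+})+c\nu^++\Theta_k\le M_{\nu^+}+\Theta_k .
\]
On the same event, (3) and \eqref{lin} with $\tilde Y\equiv\eta$ give
$\eta\le\cE_{\nu,\nu^+}[\eta]+\e_k$. By Lemma \ref{est}(i),
\[
\cE_{0,\nu}[\eta]\le\cE_{0,\nu^+}[\eta]+\sum_{k\le T}\e_k
\le\cE_{0,\nu^+}[M_{\nu^+}]+\sum_{k\le T}\big(\e_k+\hE_0[\Theta_k]\big).
\]
Together with (2) and \eqref{dates}, this proves \eqref{hold2}.
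\end{proof}

By symmetry, taking $\ell=q$, we obtain the version for Player 1. If $c\ge0$ and
$H[q]\ge c$ on $\{q>\phi\}$, then Player 1 has a policy such that, in the same
situation,
\begin{equation}\label{hold1}
\cE_{s,\nu}\big[q(X_\rho)\one_{\{\rho<\vs\}}+\phi(X_\vs)\one_{\{\vs\le\rho\}}
-c(\nu-s)\big]\ge q(X_s)-\delta\jb{X_s}\quad\text{a.s.\ on }F .
\end{equation}
We denote this policy by $\Pi(q,\phi,c,\delta)$.

\subsection{The least solution secured by Player 2}

\begin{definition}
A function $w\in C_b$ is \emph{secured} if for every $\delta>0$ Player 2 has a
policy with the following property. Let $s\ge0$ and $F\in\cF_s$. Consider a play
which, on $F$, satisfies $\zeta\ge s$ and follows the policy from time $s$. Then
every schedule contains some $\rho\ge s$ with
\[
\cE^\zeta_{s,\rho}[\xi^h_\rho]\le w(X_s)+\delta\jb{X_s}\quad\text{a.s.\ on }F .
\]
We say that the policy secures $w$ with accuracy $\delta$.
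\end{definition}

Taking $s=0$, we see that such a policy guarantees
$J_{\sup}\le w(x)+\delta\jb x$. By Lemma \ref{convert},
\begin{equation}\label{upper}
W_{\sup}\le w\qquad\text{for every secured }w .
\end{equation}

\begin{lemma}\label{closure}
{\rm(i)} The function $\psi_1$ is secured.

{\rm(ii)} If $w_1,w_2,\dots$ are secured, $w\in C_b$ and $w\ge\inf_kw_k$, then $w$
is secured.

{\rm(iii)} Let $w$ be secured, and let $q\in C_b$ satisfy $q\ge\psi_2$. Then $q$ is
secured in each of the following cases:
\begin{itemize}
\item[\rm(a)] $H[q]\le0$ and $h\le q$ on $\{q<w\}$;
\item[\rm(b)] $H[q]\le-c$ on $\{q<w\}$ for a constant $c>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Stop at once, and choose any $\rho>s$ in the schedule.

(ii) Put $w_0=\psi_1$. Outside a large closed ball we have
$w_0\le w+\delta\jb\cdot$. The ball is covered by finitely many of the open sets
$\{w_k<w+\delta\}$. So $\min_{0\le k\le N}w_k\le w+\delta\jb\cdot$ for some $N$. At
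the first date, Player 2 selects the least $k\le N$ which attains this minimum at
the current state. He then uses a policy securing $w_k$ with accuracy $\delta$.
Given a schedule, paste the corresponding $N+1$ stopping times along this
$\cF_s$-measurable partition. The result belongs to the schedule. Thus $w$ is
secured with accuracy $2\delta$.

(iii) In case (a) put $c=0$, $\ell=h\vee\psi_2$ and $T_0=0$. In case (b) put
$\ell=q$ and $T_0=(\|h\|+\|q\|)/c$. Take the policy of Proposition \ref{hold} for
$q$, $\phi=w$, $\ell$, $c$ and $\delta$, with dates $t_j$ and signal time $\vs$.
Choose $\delta_j>0$ with $\sum_jC_0(1+t_j)\delta_j\le\delta$. Player 2 uses this
policy until $\vs$. If $\vs=s+t_j$, he then starts a policy securing $w$ with
accuracy $\delta_j$, and stops only when the latter signals. Since $t_j\to\infty$,
the combined rule is a policy.

Let a play follow it from $s$ on $F$, with $\zeta\ge s$ on $F$, and let $\cR$ be a
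schedule. Choose $\rho'\in\cR$ with $\rho'\ge s+T_0$. Put
$\rho=\rho'\wedge(\theta\vee s)$ and $\nu=\rho\wedge\vs$. The events
\[
F_j=F\cap\{\vs=s+t_j\le\rho\}\in\cF_{s+t_j}
\]
are disjoint, and only finitely many are nonempty. On $F_j$ we have
$\zeta\ge s+t_j$. So there is $\rho^j\in\cR$ with $\rho^j\ge s+t_j$ and
\[
\cE^\zeta_{s+t_j,\rho^j}[\xi^h_{\rho^j}]\le w(X_\vs)+\delta_j\jb{X_{s+t_j}}
\quad\text{on }F_j .
\]
Let $\rho^*=\rho^j$ on $F_j$ and $\rho^*=\rho'$ elsewhere. Since $\rho'\ge s+t_j$ on
$F_j$, this is a bounded stopping time, and $\rho^*\in\cR$.

On $F\cap\{\rho<\vs\}$ we have $\tau>\rho$, so that $\rho^*\wedge\zeta=\rho=\nu$.
On this event $\xi^h_{\rho^*}$ equals $\psi_2(X_\rho)$ if $\theta<\rho'$, and
$h(X_\rho)$ if $\rho=\rho'$. By the choice of $\ell$ and $T_0$, it is at most
$\ell(X_\rho)+c(\rho-s)$ in both cases. Therefore, on $F$,
\[
\cE^\zeta_{\nu,\rho^*}[\xi^h_{\rho^*}]\le\ell(X_\rho)\one_{\{\rho<\vs\}}
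+w(X_\vs)\one_{\{\vs\le\rho\}}+c(\nu-s)+\sum_j\delta_j\jb{X_{s+t_j}}\one_{F_j}.
\]
On $F$ we also have $s\le\nu\le\rho^*\wedge\zeta$. Apply $\cE_{s,\nu}$, and use
\eqref{hold2} and Lemma \ref{est}(i),(ii). We get
$\cE^\zeta_{s,\rho^*}[\xi^h_{\rho^*}]\le q(X_s)+2\delta\jb{X_s}$ on $F$.
\end{proof}

\begin{proposition}\label{least}
Assume {\rm(H4)}. There is a least secured solution $Q$, and it satisfies {\rm(T1)}.
\end{proposition}

\begin{proof}
\emph{Step 1. Below each secured supersolution $w$ there is a secured solution.}
For $\e>0$, Lemma \ref{exist} gives a continuous $q_\e$ with $\psi_2\le q_\e\le w$
and
\[
H[q_\e]\ge\e(q_\e-K-1)\ \text{ on }\{q_\e>\psi_2\},\qquad
H[q_\e]\le\e(q_\e-K-1)\le-\e\ \text{ on }\{q_\e<w\}.
\]
Each $q_\e$ is secured, by Lemma \ref{closure}(iii)(b). By Lemma \ref{compact},
along some sequence $\e\to0$ the functions $q_\e$ converge to a solution $q$ of
$\VI(\psi_2,w)$. It is secured, by Lemma \ref{closure}(ii).

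Clearly $q$ is a subsolution of $\VI(\psi_2,\psi_1)$. To see that it is a
supersolution, let $q(x)<\psi_1(x)$. If $q(x)<w(x)$, we already know that
$H[q]\le0$ at $x$. If $q(x)=w(x)$, then a test function touching $q$ from below at
$x$ also touches $w$ from below, and $w$ is a supersolution.

\emph{Step 2. The least secured solution.} The function $\psi_1$ is a secured
supersolution, so secured solutions exist by Step 1. Let $Q$ be their infimum, and
write $Q=\inf_kw_k$ with secured solutions $w_k$. Put $Q_1=w_1$. Given a secured
solution $Q_k$, the function $Q_k\wedge w_{k+1}$ is a supersolution, and it is
secured by Lemma \ref{closure}(ii). Step 1 gives a secured solution $Q_{k+1}$ below
it. Then $Q_k\downarrow Q$. By Lemma \ref{compact}, $Q$ is a solution, and by Lemma
\ref{closure}(ii) it is secured.

\emph{Step 3. Condition {\rm(T1)}.} Let $q$ be a supersolution with
$q\ge Q\wedge h$. On $\{q<Q\}$ we have $q\ge h$. There we also have $q<\psi_1$, and
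hence $H[q]\le0$. So $q$ is secured, by Lemma \ref{closure}(iii)(a). By Step 1 it
lies above a secured solution, and thus $q\ge Q$.
\end{proof}

\subsection{Identification with the value functions}

\begin{proposition}\label{lower}
Assume {\rm(H4)}, and let $w$ be a subsolution satisfying {\rm(T1)}. For every
$\delta>0$, Player 1 has a policy such that $J_{\sup}\ge w(x)-\delta\jb x$ for
every $x$ and every play from $x$ which follows it.
\end{proposition}

\begin{proof}
\emph{Step 1. Strict subsolutions.} Put $\phi=\psi_2\vee(w\wedge h)$. For $\e>0$,
Lemma \ref{exist} gives a continuous $r_\e$ with $\phi\le r_\e\le\psi_1$ and
\[
H[r_\e]\ge\e(r_\e+K+1)\ge\e\ \text{ on }\{r_\e>\phi\},\qquad
H[r_\e]\le\e(r_\e+K+1)\ \text{ on }\{r_\e<\psi_1\}.
\]
By Lemma \ref{compact}, along some sequence $\e\to0$ these functions converge
locally uniformly to a solution $r$ of $\VI(\phi,\psi_1)$. Then $r$ is a
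supersolution of $\VI(\psi_2,\psi_1)$ and $r\ge w\wedge h$. By (T1), $r\ge w$.
Consequently, for each $\delta'>0$ there is $\e>0$ with
$r_\e\ge w-\delta'\jb\cdot$.

Put $\bar T_0=0$. For $k=1,2,\dots$ choose in turn $\delta_k>0$, $\e_k>0$ and
$T_k\in\mathbb N$ such that
\begin{equation}\label{param}
3C_0(2+\bar T_{k-1})\delta_k\le2^{-k}\delta,\qquad
r_{\e_k}\ge w-\delta_k\jb\cdot,\qquad\e_kT_k\ge2K,
\end{equation}
and put $\bar T_k=\bar T_{k-1}+T_k+2$.

\emph{Step 2. The policy.} Let $\rho_0=0$. Stage $k$ begins at $\rho_{k-1}$ and has
two parts.
\begin{itemize}
\item[(A)] Use $\Pi(w,\psi_2,0,\delta_k)$ for one unit of time. If it signals
strictly before $\rho_{k-1}+1$, stop the game at the signal.
\item[(B)] From $s=\rho_{k-1}+1$, use $\Pi(r_{\e_k},\phi,\e_k,\delta_k)$, with
signal time $\vs$. If $\vs\le s+T_k$ and $(w\wedge h)(X_\vs)>\psi_2(X_\vs)$, put
$\rho_k=\vs$ and begin stage $k+1$. Otherwise stop the game at $\vs\wedge(s+T_k)$.
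\end{itemize}
If Player 1 stops in stage $k$ or earlier, put $\rho_k=\rho_{k-1}+T_k+2$; then
$\theta<\rho_k$. Each $\rho_k$ is a stopping time with finitely many values, and
$\rho_{k-1}+1\le\rho_k\le\bar T_k$. So the rule is a policy, and $(\rho_k)_{k\ge1}$
generates a schedule $\cR$.

\emph{Step 3. One stage.} Consider a play following this policy, and write
$s=\rho_{k-1}+1$. We claim that
\begin{align}
\cE^\zeta_{\rho_{k-1},s}[\xi^w_s]&\ge\xi^w_{\rho_{k-1}}-\delta_k\jb{X_{\rho_{k-1}}}
\one_{\{\rho_{k-1}\le\zeta\}},\label{partA}\\
\cE^\zeta_{s,\rho_k}[\xi^{w\wedge h}_{\rho_k}]&\ge\xi^w_s-2\delta_k\jb{X_s}
\one_{\{s\le\zeta\}}.\label{partB}
\end{align}
Each of these is an equality on the event where the play has ended before the part
in question begins. On the complementary event we use \eqref{hold1}, separately for
each of the finitely many values of the starting time.

For \eqref{partA}, take $\rho=\tau\wedge s$ in \eqref{hold1}. Then
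$\nu=s\wedge\zeta$. We check that the variable $\eta$ in brackets is at most
$\xi^w_s$. If $\zeta\ge s$, then $\eta\le w(X_s)$, because $\psi_2\le w$. If
$\zeta=\theta<s$, then $\eta=\psi_2(X_\zeta)\le\xi$. If $\tau<\theta\wedge s$, then
$\eta=w(X_\tau)\le\psi_1(X_\tau)=\xi$. This proves \eqref{partA}.

For \eqref{partB}, take $\rho=\tau\wedge(s+T_k)$ in \eqref{hold1}, and again let
$\eta$ be the variable in brackets. There are four cases.
\begin{itemize}
\item If $\vs\le\rho$ and $(w\wedge h)(X_\vs)>\psi_2(X_\vs)$, then
$\rho_k=\vs\le\zeta$ and $\eta\le\phi(X_\vs)=(w\wedge h)(X_{\rho_k})$.
\item If $\vs\le\rho$ and $(w\wedge h)(X_\vs)\le\psi_2(X_\vs)$, then
$\zeta=\vs<\rho_k$ and $\eta\le\psi_2(X_\zeta)\le\xi$.
\item If $\tau<\vs\wedge(s+T_k)$, then $\zeta=\tau<\theta\wedge\rho_k$ and
$\eta\le\psi_1(X_\tau)=\xi$.
\item If $\rho=s+T_k<\vs$, then $\zeta=\rho<\rho_k$ and
$\eta\le K-\e_kT_k\le-K\le\xi$.
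\end{itemize}
In all cases $\nu=\rho_k\wedge\zeta$ and $\eta\le\xi^{w\wedge h}_{\rho_k}$. Since
$r_{\e_k}\ge w-\delta_k\jb\cdot$, we obtain \eqref{partB}.

\emph{Step 4. Conclusion.} Let $\rho\in\cR$, and choose $N$ with $\rho\le\rho_N$.
We have $\rho\ge\rho_1$, and $\rho\ge\rho_k$ on $\{\rho>\rho_{k-1}\}$. On the event
$\{\rho_{k-1}<\rho,\ \rho_{k-1}\le\zeta\}$, use \eqref{partA}, \eqref{partB} and
$\xi^w_{\rho_{k-1}}\ge\xi^{w\wedge h}_{\rho_{k-1}}$. Off this event, the passage from
$\rho_{k-1}\wedge\rho$ to $\rho_k\wedge\rho$ changes neither the time stopped at
$\zeta$ nor the variable $\xi^{w\wedge h}$. Starting from $\xi^w_0=w(x)$, Lemma
\ref{est}(i),(ii) and \eqref{param} give
\[
J_\rho\ge\cE^\zeta_{0,\rho}[\xi^{w\wedge h}_\rho]
\ge w(x)-\sum_{k=1}^N3C_0(2+\bar T_{k-1})\delta_k\jb x\ge w(x)-\delta\jb x .
\]
Hence $J_{\sup}\ge\inf_{\rho\in\cR}J_\rho\ge w(x)-\delta\jb x$.
\end{proof}

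\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $Q$ be given by Proposition \ref{least}. By Proposition \ref{lower}, Lemma
\ref{convert} and \eqref{upper}, every subsolution $w$ satisfying (T1) obeys
\[
w\le W_{\sup}\le Q .
\]
We may take $w=Q$. So $W_{\sup}=Q$ is a continuous solution, and it is the largest
subsolution satisfying (T1). The policies securing $Q$, and those of Proposition
\ref{lower} with $w=Q$, are the policies required in (iii).

We next show that $Q$ satisfies (T2). Let $p$ be a subsolution with $p\le Q\vee h$,
and consider the subsolution $w=p\vee Q$. Let $q$ be a supersolution with
$q\ge w\wedge h$. Then $q\ge Q\wedge h$, so $q\ge Q$. At points where $p>Q$ we have
$p\le h$, and so $q\ge w\wedge h=p$. Thus $q\ge w$. This shows that $w$ satisfies
(T1). Hence $w\le Q$, that is, $p\le Q$.

Therefore $Q$ is transversal. Every transversal solution is a subsolution
satisfying (T1), so $Q$ is the largest one. The statements for $J_{\inf}$ follow by
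symmetry.
\end{proof}

\begin{corollary}[Discounted games]\label{cor1}
Assume {\rm(H1)--(H3)}, and let $g+\lambda y$ be nonincreasing in $y$ for a constant
$\lambda>0$. Then the lower and upper values of the game with the BSDE payoff $Y_0$
of Proposition \ref{payoff}{\rm(i)} are the unique solutions in $C_b$ of the lower
and upper problems \eqref{VI}.
\end{corollary}

\begin{proof}
Condition (H4) holds, so Theorem \ref{main} and Proposition \ref{payoff}(i) show
that the values are solutions. Uniqueness follows from Lemma \ref{comp}(b), applied
with the generator $g+\lambda y$ and $\kappa=\lambda$.
\end{proof}

\begin{remark}
For the generator \eqref{HWg}, conditions (C1), (C2) and (C4) of \cite{HW} imply
(H1)--(H3), with $h=0$, and the game in Corollary \ref{cor1} is the game of that
paper. So \cite[Theorem 4.1]{HW} holds without (C3) and (C5), and for bounded
obstacles which are only continuous.
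\end{remark}

\begin{corollary}[Classical payoffs]\label{cor2}
Assume {\rm(H1)--(H4)} with $h=0$ and $g=f(x,u,v)-\lambda(x,u,v)y$, where
$\lambda\ge0$, and where $f\ge-C\lambda$ or $f\le C\lambda$ for a constant $C$. Then
each of the problems \eqref{VI} has exactly one transversal solution. It is the
corresponding value of the game with payoff \eqref{classical}. In particular, this
applies when $\lambda\equiv0$, $O=\R^n$ and $f$ does not change sign.
\end{corollary}

\begin{proof}
Proposition \ref{payoff}(ii) gives $W^\pm_{\sup}=W^\pm_{\inf}$. Apply Theorem
\ref{main}(i).
\end{proof}

\begin{corollary}[Isaacs' condition]
Assume {\rm(H1)--(H4)} and $H^-=H^+$. Then $W^-_{\sup}=W^+_{\sup}$ and
$W^-_{\inf}=W^+_{\inf}$. For either payoff and every $\delta>0$, each player can
guarantee the common value up to $\delta\jb x$ by a policy with constant modes,
that is, without observing the control of the opponent.
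\end{corollary}

\begin{proof}
The two problems \eqref{VI} have the same transversal solutions. Use the policy of
Player 1 from the lower game and that of Player 2 from the upper game.
\end{proof}

\subsection{Examples}

We write $[a]=(a\vee(-1))\wedge1$. In all the examples $V$ is a singleton, so that
$H^-=H^+$.

\begin{example}[Selection among many solutions]
Let $n=d=1$, $b=0$, $\sigma=1$, $g=0$, $\psi_1=2$, $\psi_2=-2$ and $\|h\|\le2$.
Supersolutions are bounded and concave, and subsolutions are bounded and convex. So
each class consists of the constants in $[-2,2]$, and all these constants solve
\eqref{VI}. A constant $w$ satisfies (T1) if and only if $w\le\sup h$, and (T2) if
and only if $w\ge\inf h$. For $h=0$ the only transversal solution is $0$. For
$h=\sin$ we get $W_{\sup}=1$ and $W_{\inf}=-1$.
\end{example}

The next example is a diffusion analogue of a discrete example of Li and Venel
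\cite[Section 3.2]{LV}, which they adapted from Lehrer and Sorin \cite{LS}.

\begin{example}[The vanishing discount limit can miss the value]\label{ex2}
Let $n=d=2$, $U=[0,1]$, $b=(0,1)$ and $\sigma=\operatorname{diag}(\sigma_1,1)$, where
\[
\sigma_1(x,u)=u+\kappa\jb{x_2}^{-1}+\kappa\,(x_1^-\wedge1)\jb{x_2}^{-1/2},\qquad\kappa>0 .
\]
Let $\psi_2=[x_1]$, $\psi_1=[8x_1+7]$, $h=0$ and $g=-\lambda y$ with $\lambda\ge0$.
Then (H1)--(H4) hold with $O=\R^2$. Let $W_\lambda$ be the value for the payoff
\eqref{classical}, and let $x=(1/2,0)$. We show that, for small $\kappa$,
\begin{equation}\label{gap}
W_0(x)=\tfrac12,\qquad\liminf_{\lambda\downarrow0}W_\lambda(x)\ge\tfrac35 .
\end{equation}
The first coordinate $X^1$ is a martingale. The second is $X^2_t=t+B^2_t$, so that
$\E\jb{X^2_t}^{-j}\le C(1+t)^{-j}$ for $j=1,2$.

Let $\lambda=0$, and let Player 2 stop when $X^1$ reaches $-1$. The martingale
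$X^1_{t\wedge\zeta}$ is bounded below. So it converges, and its quadratic variation
is finite. On $\{\zeta=\infty\}$ the limit is nonnegative, since otherwise
$\sigma_1^2$ would eventually exceed a positive multiple of $1/t$. The realized
payoff is therefore at most $\lim_tX^1_{t\wedge\zeta}$, whose mean is at most $1/2$
by Fatou's lemma. As $\psi_2(x)=1/2$, we get $W_0(x)=1/2$.

Let $\lambda>0$, and put $a=1/50$, $t_0=a/\lambda$ and $t_1=1/(a\lambda)$. Let $\nu$
be the exit time of $X^1$ from $(-1/2,1)$. Player 1 uses $u=1$ on $[t_0,\nu)$ and
$u=0$ otherwise, and stops when $X^1=1$. Then $\E(\nu-t_0)^+\le1$ and
$\PP(X^1_\nu=1)=2/3$. Consider the event
\[
G=\{t_0<\nu\le2t_0\}\cap\{X^1_t\ge X^1_\nu-\tfrac14\text{ for }\nu\le t\le t_1\}.
\]
Before $t_0$ we have $\sigma_1=\kappa\jb{X^2}^{-1}$ as long as $X^1\ge0$. After
$\nu$ we have $\sigma_1\le2\kappa\jb{X^2}^{-1/2}$. The inequalities of Doob and
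Markov give
\[
\PP(G^c)\le C\kappa^2+\lambda/a+C\kappa^2\log(1/a),
\]
with an absolute constant $C$. On $G$ we have $X^1\ge-3/4$ on $[0,t_1]$, so any
termination up to time $t_1$ pays $1$. If moreover $X^1_\nu=1$, the play ends by
time $2t_0$. Thus, whatever $\tau$ is, the payoff is at least
$\frac23e^{-2a}-e^{-1/a}-2\PP(G^c)$. This proves \eqref{gap}.

By Lemma \ref{compact}, $W_\lambda$ has locally uniform limit points as
$\lambda\downarrow0$, and they solve the undiscounted problem \eqref{VI}. By
\eqref{gap} and Corollary \ref{cor2}, none of them is transversal.
\end{example}

\begin{example}[Condition (H4) cannot be omitted]\label{ex3}
Let $n=2$, $\sigma=0$, $g=0$, $h=0$, $\psi_2=-1$, $\psi_1=[1-2x_2]$ and
\[
b(x,u)=\big(u,\ (x_1^2+|x_2|)\wedge1\big).
\]
The control sets $U=[-1,1]$ and $U=\{-1,1\}$ give the same Hamiltonian, and
(H1)--(H3) hold for both. Start at the origin. With $U=[-1,1]$, Player 1 can stay
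there forever, so the value is at least $0$. With $U=\{-1,1\}$, the coordinate $X^1$
cannot vanish identically. Hence $X^2$ becomes positive and reaches $1$ in finite
time. Player 2 stops at that time, and the value is $-1$. So without (H4) the value
is not a function of $H$, $\psi_1$, $\psi_2$ and $h$.
\end{example}

\section{Conclusions}

For bounded Lipschitz dynamics, bounded continuous obstacles and a Lipschitz
generator which is nonincreasing in $y$, the control--stopping representation of
\cite{HW} needs a discount only where the noise can degenerate. Uniqueness of
viscosity solutions is then lost in general, and transversality takes its place.
The values for the limsup and liminf payoffs are the two extreme transversal
solutions, and they coincide for discounted payoffs and for the classical payoffs
of Corollary \ref{cor2}.

Example \ref{ex3} shows that some condition such as (H4) is needed, but we do not
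claim that (H4) is the weakest one. It is used only through Lemma \ref{compact}, so
Theorem \ref{main} holds for any Hamiltonian satisfying (H1) and (H2) for which
the conclusion of that lemma is true. It would be interesting to know which
hypoelliptic or controllable systems have this property.

\begin{thebibliography}{99}

\bibitem{BS} G. Barles and P. E. Souganidis, Convergence of approximation schemes
for fully nonlinear second order equations, \emph{Asymptotic Anal.} 4 (1991),
271--283.

\bibitem{BL08} R. Buckdahn and J. Li, Stochastic differential games and viscosity
solutions of Hamilton--Jacobi--Bellman--Isaacs equations, \emph{SIAM J. Control
Optim.} 47 (2008), 444--475.

\bibitem{BL09} R. Buckdahn and J. Li, Probabilistic interpretation for systems of
Isaacs equations with two reflecting barriers, \emph{NoDEA} 16 (2009), 381--420.

\bibitem{BLZ} R. Buckdahn, J. Li and N. Zhao, Representation of limit values for
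nonexpansive stochastic differential games, \emph{J. Differential Equations} 276
(2021), 187--227.

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity
solutions of second order partial differential equations, \emph{Bull. Amer. Math.
Soc.} 27 (1992), 1--67.

\bibitem{EP} E. Ekstr\"om and G. Peskir, Optimal stopping games for Markov
processes, \emph{SIAM J. Control Optim.} 47 (2008), 684--702.

\bibitem{EPQ} N. El Karoui, S. Peng and M.-C. Quenez, Backward stochastic
differential equations in finance, \emph{Math. Finance} 7 (1997), 1--71.

\bibitem{EK} R. J. Elliott and N. J. Kalton, The existence of value in differential
games, \emph{Mem. Amer. Math. Soc.} 126 (1972).

\bibitem{Ev} H. Everett, Recursive games, in \emph{Contributions to the Theory of
Games III}, Ann. of Math. Stud. 39, Princeton, 1957, 47--78.

\bibitem{FS} W. H. Fleming and P. E. Souganidis, On the existence of value functions
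of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.}
38 (1989), 293--314.

\bibitem{GR} M. K. Ghosh and K. S. M. Rao, Existence of value in stochastic
differential games of mixed type, \emph{Stoch. Anal. Appl.} 30 (2012), 895--905.

\bibitem{HW0} S. Huang and Q. Wei, Infinite-horizon non-autonomous zero-sum
stochastic recursive differential games and HJBI equations, arXiv:2605.12926 (2026).

\bibitem{HW} S. Huang and Q. Wei, Stochastic representations of stationary HJBI-type
variational inequalities with bilateral constraints, arXiv:2606.19705 (2026).

\bibitem{IL} H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear
second-order elliptic partial differential equations, \emph{J. Differential
Equations} 83 (1990), 26--78.

\bibitem{KSu} I. Karatzas and W. D. Sudderth, The controller-and-stopper game for a
linear diffusion, \emph{Ann. Probab.} 29 (2001), 1111--1127.

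\bibitem{KSe} R. V. Kohn and S. Serfaty, A deterministic-control-based approach to
fully nonlinear parabolic and elliptic equations, \emph{Comm. Pure Appl. Math.} 63
(2010), 1298--1350.

\bibitem{Kr} N. V. Krylov, On the dynamic programming principle for uniformly
nondegenerate stochastic differential games in domains and the Isaacs equations,
\emph{Probab. Theory Related Fields} 158 (2014), 751--783.

\bibitem{LS} E. Lehrer and S. Sorin, A uniform Tauberian theorem in dynamic
programming, \emph{Math. Oper. Res.} 17 (1992), 303--307.

\bibitem{LV} X. Li and X. Venel, Recursive games: uniform value, Tauberian theorem
and the Mertens conjecture, \emph{Internat. J. Game Theory} 45 (2016), 155--189;
arXiv:1506.00949.

\bibitem{LWW} S. Luo, Q. Wei and Y. Wen, Infinite-horizon stochastic recursive
differential games with jumps: nonautonomous coefficients and nonzero terminal
values, arXiv:2611.04143 (2026).

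\bibitem{MS92} A. Maitra and W. Sudderth, An operator solution of stochastic games,
\emph{Israel J. Math.} 78 (1992), 33--49.

\bibitem{MS93} A. Maitra and W. Sudderth, Borel stochastic games with lim sup
payoff, \emph{Ann. Probab.} 21 (1993), 861--885.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic
differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{Ro} M. Royer, BSDEs with a random terminal time driven by a monotone
generator and their links with PDEs, \emph{Stoch. Stoch. Rep.} 76 (2004), 281--307.

\bibitem{Si} M. S\^irbu, Stochastic Perron's method and elementary strategies for
zero-sum differential games, \emph{SIAM J. Control Optim.} 52 (2014), 1693--1711.

\bibitem{SV} E. Solan and N. Vieille, Uniform value in recursive games, \emph{Ann.
Appl. Probab.} 12 (2002), 1185--1201.

\bibitem{Su} W. D. Sudderth, A ``Fatou equation'' for randomly stopped variables,
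\emph{Ann. Math. Statist.} 42 (1971), 2143--2146.

\bibitem{Sw} A. \'Swi\k{e}ch, Another approach to the existence of value functions of
stochastic differential games, \emph{J. Math. Anal. Appl.} 204 (1996), 884--897.

\end{thebibliography}

\end{document}
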